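\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{Sharp Sample Sizes for the $H$-property of Step-graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

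\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen gave two geometric conditions under which large graphs sampled from a fixed step-graphon have a Hamiltonian decomposition with high probability. We determine how many nodes must be sampled as the number $q$ of steps grows. Among step-graphons that satisfy the two conditions and have $q$ equal steps, a connected skeleton graph, and nonzero values at least $q^{-1/2}$, the worst-case sample size is $(1+o(1))\,q^3/\pi$. If the skeleton graph is also regular, it is $\bigl(\frac{4+3\sqrt2}{8\pi}+o(1)\bigr)\,q^{5/2}$. Explicit examples attain both constants.
\end{abstract}

\section{Introduction and Main Result}

A graphon has the $H$-property if large graphs sampled from it can be covered by disjoint cycles with probability tending to one. The notion was introduced in~\cite{BCB}, motivated by structural stability and controllability of networked systems. Belabbas and Chen~\cite{BC} proved that a step-graphon has the $H$-property whenever its concentration vector lies in the interior of a full-dimensional edge polytope. Their theorem fixes the graphon and lets the number $n$ of nodes grow. In this paper, we find how far it extends when the number of steps grows too. With equal steps and edge probabilities that are not too small, it remains valid up to about $(\pi n)^{1/3}$ steps, and no further.

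\head{$H$-property:}
A {\em step-graphon with $q$ steps} is a symmetric function $W:[0,1]^2\to[0,1]$, together with a partition $0=\sigma_0<\cdots<\sigma_q=1$, such that $W$ takes a constant value $p_{ij}$ on each rectangle $[\sigma_{i-1},\sigma_i)\times[\sigma_{j-1},\sigma_j)$. To sample $G_n\sim W$, give each of $n$ nodes an independent {\em type}, equal to $i$ with probability $\sigma_i-\sigma_{i-1}$. Then join each pair of distinct nodes, of types $i$ and $j$, independently with probability $p_{ij}$.

Let $\vec G_n$ be the digraph that contains both orientations of every edge of $G_n$. A {\em Hamiltonian decomposition} of $\vec G_n$ is a family of node-disjoint directed cycles, $2$-cycles allowed, that covers all the nodes. We write
$$P_n(W):=\bP(\vec G_n\text{ has a Hamiltonian decomposition}).$$
The graphon $W$ has the {\em $H$-property} if $P_n(W)\to1$ as $n\to\infty$.

\head{Key objects:}
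The following three objects come from~\cite{BCB,BC}.

\begin{definition}[Concentration vector, skeleton graph, edge polytope]
The {\bf concentration vector} $x^*\in\R^q$ has entries $x_i^*:=\sigma_i-\sigma_{i-1}$. The {\bf skeleton graph} $S=(U,F)$ has node set $U=\{1,\ldots,q\}$ and an edge $(i,j)$, possibly a self-loop, whenever $p_{ij}>0$. The {\bf edge polytope} $\cX(S)$ is the convex hull of the vectors $\frac12(e_i+e_j)$, for $(i,j)\in F$.
\end{definition}

Throughout the paper, $q\ge3$ and $S$ is connected. The theorem of~\cite{BC} states that $W$ has the $H$-property under two conditions:

\step{Condition A:} $S$ contains an odd cycle (a self-loop counts as one).

\step{Condition B:} $x^*$ lies in the relative interior of $\cX(S)$.

\medskip
We will use a quantitative form of these conditions.

\begin{definition}[Depth]
The step-graphon $W$ has {\bf depth at least $\gamma$} if $\cX(S)$ contains every $x\in\R^q$ with $\bfo^\top x=1$ and $\|x-x^*\|_1\le\gamma$.
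\end{definition}

Condition~A is equivalent to $\dim\cX(S)=q-1$ (see~\cite{OH}). Thus, Conditions~A and~B hold exactly when $W$ has positive depth.

\head{Main result:}
We consider three kinds of classes of step-graphons with $q$ steps. In each of them, {\em the skeleton graph is connected and the nonzero values of $W$ are at least $q^{-1/2}$}.
\begin{itemize}
\item $\cW(q,\gamma)$ consists of those with depth at least $\gamma$.
\item $\cE(q)$ consists of those with equal steps, i.e., $x^*=\bfo/q$, that satisfy Conditions~A and~B.
\item $\cR(q,d)$ consists of the members of $\cE(q)$ whose skeleton graph is $d$-regular. We set $\cR(q):=\bigcup_d\cR(q,d)$.
\end{itemize}
For a class $\cC$, let $P_n(\cC):=\inf_{W\in\cC}P_n(W)$.

\begin{definition}[Sample size]
A sequence of classes $\cC_q$ has {\bf sample size} $n^*=n^*(q)$ if the following holds whenever $q\to\infty$ and $n/n^*\to c\in(0,\infty]$: $P_n(\cC_q)\to0$ if $c<1$, and $P_n(\cC_q)\to1$ if $c>1$.
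\end{definition}

Let $\Phi$ be the standard normal distribution function, and let
$$\kappa:=\frac{4+3\sqrt2}{8\pi}=0.3279\ldots$$

\begin{main}
Let $q\to\infty$, with $n$, $\gamma$, and $d$ depending on $q$.
\begin{enumerate}
\item If $0<\gamma\le1/q$ and $\gamma\sqrt n\to\infty$, then
\begin{equation}\label{eq:profile}
P_n(\cW(q,\gamma))=\Phi\left(\frac{\gamma\sqrt n-\sqrt{q/\pi}}{\sqrt{1-2/\pi}}\right)+o(1).
\end{equation}
The same formula, with $\gamma=1/q$, holds for $P_n(\cE(q))$. In particular, $\cW(q,\gamma)$ has sample size $q/(\pi\gamma^2)$, and $\cE(q)$ has sample size $q^3/\pi$.
\item The class $\cR(q)$ has sample size $\kappa\, q^{5/2}$.
\item For even $d$, the class $\cR(q,d)$ has sample size
$$\frac{4dq^2}{\pi}\quad\text{if }\log q\ll d\ll\sqrt q,\qquad\qquad \frac{q^3}{\pi d}\quad\text{if }\sqrt q\le d\ll q.$$
\end{enumerate}
\end{main}

The worst case in item~1 is attained asymptotically by the friendship graph, a union of triangles that share one node (Example~\ref{ex:friend}). In item~2, it is attained by a graph of degree about $\sqrt{q/2}$, in which a hub carries chains of exactly two nearly complete bipartite graphs (Example~\ref{ex:arms}).

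\begin{remark}[Earlier work]
The theorem of~\cite{BC} has been extended in several directions. Gao and Chen~\cite{GC} computed $\lim_nP_n(W)$ when $x^*$ is on the boundary of $\cX(S)$. Chen~\cite{Chen} and Belabbas~\cite{Bel} treated directed step-graphons. Garbe, Hladk\'y, and Piga~\cite{GHP} characterized the general graphons whose samples are Hamiltonian with high probability. All of these results concern a fixed graphon.

The closest work is that of Gao, Hu, and Chen~\cite{GHC}. Under Conditions~A and~B, they proved that $1-P_n(W)\le ce^{-\lambda n}$, where $c$ and $\lambda$ depend on $W$. Their argument uses the Blow-up Lemma and the tail bound $2q\exp(-2nr^2/q)$, where $r$ is the radius of a Euclidean ball about $x^*$ inside the polytope. For the friendship graph with equal steps, this tail bound is informative only when $n$ is at least of order $q^4\log q$.

The elementary $\ell_1$ estimate for an empirical distribution shows that $n\gg q/\gamma^2$ nodes suffice to place the type frequencies in $\cX(S)$, whereas any single facet inequality needs only $n\gg1/\gamma^2$. Item~1 shows that the full factor $q$ can be needed, and gives the constant and the shape of the transition. Item~2 shows that regularity changes the exponent.
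\end{remark}

\head{Outline of proof:} The proof has three steps.

\step{Step 1:} We show that $P_n(W)$ is close to $\bP(\Gamma\le\gamma\sqrt n)$, where $\Gamma$ is the maximum of a Gaussian process indexed by the independent sets of $S$. This is done in Subsections~\ref{ss:polytope} and~\ref{ss:gauss}.

\step{Step 2:} A matrix $A$ with $A\bfo=x^*$, as used in~\cite{BC}, defines a random walk on $S$. We bound $\Gamma$ by averaging the Gaussian noise over one step of this walk. The bound is close to its largest value only if the walk is close to a perfect matching, and this yields~\eqref{eq:profile}. See Subsection~\ref{ss:general}.

\step{Step 3:} For regular $S$, two analytic estimates control the independent sets that have at least two more neighbors than elements. We describe the remaining independent sets by monotone chains. The constant $\kappa$ then arises from an inequality for Gaussian random walks. See Subsection~\ref{ss:regular}.

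\head{Notation:}
For $X\subseteq U$, $N(X)$ is the set of nodes with a neighbor in $X$, and $y(X):=\sum_{i\in X}y_i$. A self-loop adds one to the degree. An {\em independent set} is a nonempty $I\subseteq U$ with $I\cap N(I)=\emptyset$. A matrix is {\em supported on $S$} if its $ij$th entry vanishes for $(i,j)\notin F$. We let $V_i$ be the set of nodes of $G_n$ of type $i$, $n_i:=|V_i|$, and $x(G_n):=\frac1n(n_1,\ldots,n_q)$. We write $a\ll b$ for $a/b\to0$.

The letter $g$ denotes a standard Gaussian vector in $\R^q$. We use two standard facts~\cite{BLM}: if $\varphi$ is Lipschitz and $\varphi_1,\ldots,\varphi_m$ are $1$-Lipschitz for the Euclidean norm, then
\begin{align}
\operatorname{Var}\varphi(g)&\le\bE\|\nabla\varphi(g)\|_2^2,\label{eq:poincare}\\
\bE\max_i\varphi_i(g)&\le\max_i\bE\varphi_i(g)+\sqrt{2\log m}.\label{eq:max}
\end{align}
In particular, $\bE\|g\|_\infty\le\sqrt{2\log(2q)}$.

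\section{Analysis and Proof of the Main Theorem}

\subsection{On the edge polytope and the depth}\label{ss:polytope}

To an independent set $I$, we assign the vector $f^I\in\R^q$ that equals $1$ on $I$, $-1$ on $N(I)$, and $0$ elsewhere. Every such vector $f$ satisfies
\begin{equation}\label{eq:edge}
f_i+f_j\le0\quad\text{for all }(i,j)\in F.
\end{equation}
The {\em surplus} of $I$ is $s(I):=x^*(N(I))-x^*(I)=-\langle f^I,x^*\rangle$. We begin with a standard consequence of Hall's theorem (see~\cite{Bel} for a directed version).

\begin{lemma}\label{lem:hall}
For a nonnegative $y\in\R^q$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\langle f^I,y\rangle\le0$ for every independent set $I$;
\item[(b)] $y(X)+y(Y)\le y(U)$ for all $X,Y\subseteq U$ with $N(X)\cap Y=\emptyset$;
\item[(c)] $y=A\bfo$ for a symmetric nonnegative matrix $A$ supported on $S$.
\end{enumerate}
If $\bfo^\top y=1$, then they are also equivalent to $y\in\cX(S)$.
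\end{lemma}

\begin{proof}
Assume (a), and let $X,Y$ be as in (b). The set $I:=X\cap Y$ is empty or independent, and $N(I)$ is disjoint from $X\cup Y$. Hence,
$$y(X)+y(Y)=y(X\cup Y)+y(I)\le y(U)-y(N(I))+y(I)\le y(U).$$
Assume (b). Taking $Y=U\setminus N(X)$ gives $y(X)\le y(N(X))$ for all $X$. By the weighted form of Hall's theorem, some nonnegative matrix $B$ supported on $S$ has row and column sums $y$. We take $A=\frac12(B+B^\top)$. Finally, (c) and~\eqref{eq:edge} give $2\langle f,y\rangle=\sum_{i,j}a_{ij}(f_i+f_j)\le0$ for $f=f^I$. The last statement is a rewriting of (c).
\end{proof}

\begin{lemma}\label{lem:depth}
The depth of $W$ is at least $\gamma$ if and only if $x_i^*\ge\gamma/2$ for all $i$ and $s(I)\ge\gamma$ for all independent sets $I$. Consequently, $\cE(q)\subseteq\cW(q,1/q)$.
\end{lemma}

\begin{proof}
Let $v$ range over the vectors with $\bfo^\top v=0$ and $\|v\|_1\le\gamma$. The maximum of $-v_i$ is $\gamma/2$. The maximum of $\langle f^I,v\rangle$ is $\gamma$, because $f^I$ takes both values $\pm1$. The first claim now follows from Lemma~\ref{lem:hall}. If $W\in\cE(q)$, then its depth is positive, so each $s(I)$ is a positive integer multiple of $1/q$.
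\end{proof}

The next lemma replaces the embedding arguments of~\cite{BC,GHC} by an estimate that is uniform in $q$. Its proof is in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
Let $W$ have depth at least $\gamma$ and nonzero values at least $p$. If $n\ge2$ and $p\gamma n\ge128\log n$, then
$$0\le\bP\bigl(x(G_n)\in\cX(S)\bigr)-P_n(W)\le4/n.$$
\end{lemma}

\subsection{Reduction to a Gaussian maximum}\label{ss:gauss}

Let $W\in\cW(q,\gamma)$. Set $\xi_i:=\sqrt{x_i^*}$, so that $\|\xi\|_2=1$, and let $D$ be the diagonal matrix with diagonal $\xi$. Define
$$\psi(v):=\max\Bigl\{0,\ \max_I\frac{\gamma}{s(I)}\langle f^I,v\rangle\Bigr\}\qquad\text{and}\qquad\Gamma:=\psi(Dg),$$
where $I$ ranges over the independent sets, if there are any. By Lemma~\ref{lem:depth}, $\psi$ is $1$-Lipschitz for the $\ell_1$ norm. Since $\|Dv\|_1\le\|v\|_2$, the variable $\Gamma$ is a $1$-Lipschitz function of $g$, and $\operatorname{Var}\Gamma\le1$.

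\begin{proposition}\label{prop:gauss}
Let $q\to\infty$, $\gamma\le1/q$, and $\gamma\sqrt n\to\infty$. There is a $\delta=o(1)$ such that, for all $W\in\cW(q,\gamma)$,
$$\bP(\Gamma\le\gamma\sqrt n-\delta)-\delta\ \le\ P_n(W)\ \le\ \bP(\Gamma\le\gamma\sqrt n+\delta)+\delta.$$
In particular, if $\cC_q\subseteq\cW(q,\gamma)$ and $\mu:=\sup_{W\in\cC_q}\bE\Gamma\to\infty$, then $\cC_q$ has sample size $(\mu/\gamma)^2$.
\end{proposition}

\begin{proof}
We have $q/\sqrt n\le1/(\gamma\sqrt n)\to0$. Hence $q^{-1/2}\gamma n\ge n^{1/4}$ for large $q$, and Lemma~\ref{lem:transfer} applies. Let $v:=\sqrt n\,(x(G_n)-x^*)$. By Lemma~\ref{lem:hall}, $x(G_n)\in\cX(S)$ if and only if $\psi(v)\le\gamma\sqrt n$. It remains to couple $\psi(v)$ with $\Gamma$.

Take an infinite sequence of independent types, and an independent Poisson variable $M$ of mean $n$. Let $y$ and $y'$ count the types among the first $n$ and the first $M$ terms, respectively. Given $M$, the $i$th entry of $y-y'-(n-M)x^*$ has mean zero and variance at most $|n-M|x_i^*$. Therefore,
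$$\bE\|y-y'-(n-M)x^*\|_1\le\sqrt q\ \bE\sqrt{|n-M|}\le\sqrt q\,n^{1/4}.$$

The $y'_i$ are independent Poisson variables with means $nx_i^*$. The $L^1$ Berry--Esseen theorem~\cite{Gold} states that a sum of independent centered variables $Z_k$, of total variance $\lambda$, is within $L^1$-Wasserstein distance $\lambda^{-1}\sum_k\bE|Z_k|^3$ of $\mathcal N(0,\lambda)$. If a centered Poisson variable is split into more and more identically distributed parts, this bound tends to $1$. We can thus couple $y'$ and $g$, independently in each coordinate, so that $\bE\|y'-nx^*-\sqrt n\,Dg\|_1\le q$. Altogether,
$$v=Dg+\frac{n-M}{\sqrt n}\,x^*+u,\qquad\bE\|u\|_1\le\frac q{\sqrt n}+\Bigl(\frac q{\sqrt n}\Bigr)^{1/2}.$$
Adding $tx^*$ to the argument of $\psi$ changes its value by at most $\gamma|t|$. Hence, $\bE|\psi(v)-\Gamma|\le\gamma+\bE\|u\|_1=o(1)$, uniformly in $W$. Markov's inequality gives the first claim. The second follows from the first by Chebyshev's inequality.
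\end{proof}

\subsection{On arbitrary skeleton graphs}\label{ss:general}

In this subsection, $\gamma\le1/q$ and $\tau:=\sqrt{1-2/\pi}$. We start with the extremal example.

\begin{example}[Friendship graph]\label{ex:friend}
Let $S$ consist of a hub $c$ adjacent to all other nodes, and $k:=\lfloor(q-1)/2\rfloor$ disjoint edges $(i_t,j_t)$ among those nodes. If $q$ is even, put a self-loop on the node that is left over. Let $x_c^*:=\gamma$, and let all other entries of $x^*$ equal $b:=(1-\gamma)/(q-1)\ge\gamma$. Let $W$ equal $1$ on its support.

The set $\{c\}$ has surplus $1-2\gamma\ge\gamma$. Every other independent set consists of at most one end of each edge $(i_t,j_t)$, and has surplus exactly $\gamma$. By Lemma~\ref{lem:depth}, $W\in\cW(q,\gamma)$. If $\gamma=1/q$, then $W\in\cE(q)$. Choosing from each edge the end with the larger entry of $g$, we obtain
$$\Gamma\ge\sqrt b\sum_{t=1}^k|g_{i_t}-g_{j_t}|-\sqrt\gamma\,g_c.$$
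The summands are independent and identically distributed, with mean $2/\sqrt\pi$ and variance $2\tau^2$. Also, $2k\sqrt{b/\pi}=\sqrt{q/\pi}+o(1)$ and $2kb\to1$. By the central limit theorem, uniformly in $t\in\R$,
\begin{equation}\label{eq:friend}
\bP\bigl(\Gamma\le\sqrt{q/\pi}+t\bigr)\le\Phi(t/\tau)+o(1).
\end{equation}
\end{example}

We next show that no member of $\cW(q,\gamma)$ is asymptotically worse.

\begin{proposition}\label{prop:general}
Uniformly in $W\in\cW(q,\gamma)$ and $t\in\R$,
$$\bP\bigl(\Gamma\le\sqrt{q/\pi}+t\bigr)\ge\Phi(t/\tau)-o(1).$$
\end{proposition}

To prepare the proof, write $x^*=A\bfo$ as in Lemma~\ref{lem:hall}, and set
$$Q:=D^{-1}AD^{-1},\qquad K:=\tfrac12(\Id-Q),\qquad L:=\|DKg\|_1.$$
The matrix $Q$ is symmetric, entrywise nonnegative, and similar to the stochastic matrix $D^{-2}A$. So the eigenvalues of $K$ lie in $[0,1]$, the function $L$ is $1$-Lipschitz, and $\tr K^2\le\tr K\le q/2$. Let $\rho_i$ be the Euclidean norm of the $i$th row of $K$. By the Cauchy--Schwarz inequality,
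\begin{equation}\label{eq:EL}
\bE L=\sqrt{2/\pi}\,\langle\xi,\rho\rangle\le\sqrt{(2/\pi)\tr K^2}\le\sqrt{q/\pi}.
\end{equation}
Near equality in~\eqref{eq:EL} determines the fluctuations of $L$. The following lemma is proved in Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
If $q\to\infty$ and $\bE L=(1-o(1))\sqrt{q/\pi}$, then $L-\bE L$ converges in distribution to $\mathcal N(0,\tau^2)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $f=f^I$ and $w_i:=\sum_ja_{ij}(f_i+f_j)$. By~\eqref{eq:edge}, $w\le0$, so $\|w\|_1=2s(I)$. Moreover, $(\Id-K)Df=\frac12D^{-1}w$. Since $x_i^*\ge\gamma/2$,
$$\langle f,Dg\rangle=\langle f,DKg\rangle+\tfrac12\langle w,D^{-1}g\rangle\le L+s(I)\sqrt{2/\gamma}\,\|g\|_\infty.$$
It follows that $\Gamma\le L+\sqrt{2\gamma}\,\|g\|_\infty$, and the last term tends to zero in probability.

Take any sequence of graphons with $q\to\infty$. By~\eqref{eq:EL}, every subsequence has a further subsequence along which $\bE L-\sqrt{q/\pi}$ has a limit in $[-\infty,0]$. Fix $t$. If the limit is $-\infty$, then $\bP(\Gamma\le\sqrt{q/\pi}+t)\to1$, because $\operatorname{Var}L\le1$. Otherwise, Lemma~\ref{lem:clt} shows that the lower limit of this probability is at least $\Phi(t/\tau)$. Uniformity in $t$ follows from monotonicity and the continuity of $\Phi$.
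\end{proof}

\subsection{On regular skeleton graphs}\label{ss:regular}

In this subsection, $W\in\cR(q,d)$ and $\gamma=1/q$. Let $\nu(I):=|N(I)|-|I|\ge1$. Then $\Gamma$ is the maximum of $0$ and the numbers $\langle f^I,g\rangle/(\nu(I)\sqrt q)$. We define $\Gamma_{=1}$ and $\Gamma_{\ge m}$ in the same way, using only the sets with $\nu(I)=1$ and $\nu(I)\ge m$, respectively. By~\eqref{eq:max},
\begin{equation}\label{eq:split}
\bE\Gamma\le\max\{\bE\Gamma_{=1},\ \bE\Gamma_{\ge2}\}+2.
\end{equation}

\head{Gaussian walks:}
Let $h_\ell:=\sum_{j=1}^\ell j^{-1/2}$, and note that $\kappa=h_2^2/(\pi\sqrt8)$. The next lemma, proved in Appendix~\ref{app:walk}, is the source of this constant. Its second bound is an equality for a walk with two steps of unit variance.

\begin{lemma}\label{lem:walk}
Let $0=R_0,R_1,\ldots,R_\ell$ be a walk with independent centered Gaussian steps, whose variances $m_1,\ldots,m_\ell$ are at least $1$ and sum to $m$. Let $h:=\sqrt{2\pi}\,\bE\max_{0\le j\le\ell}R_j$. Then
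$$h\le2\sqrt m\qquad\text{and}\qquad h\le h_2\,(m/2)^{3/4}.$$
If all the variances equal $1$, then $h=h_\ell$.
\end{lemma}

\head{Construction of the extremal graphs:}
The arms below are adapted from the graphs that Goel, Kapralov, and Khanna~\cite{GKK} and Glebov, Luria, and Simkin~\cite{GLS} used to study edge sampling in regular bipartite graphs.

\begin{example}[A hub with arms]\label{ex:arms}
Let $d$ be even, $1\le k<d/2$, $\ell\ge1$, and $r:=q-1-2dk\ell\ge d+1$. To build an {\em arm}, take $\ell$ copies of $K_{d,d}$, with sides $X_t$ and $\bar X_t$. Delete from the $t$th copy one edge $(v_t,\bar v_t)$, with $v_t\in X_t$. Then add the edges
$$(c,v_1),\ (\bar v_1,v_2),\ \ldots,\ (\bar v_{\ell-1},v_\ell),\ (\bar v_\ell,c),$$
where $c$ is a hub. Attach $k$ disjoint arms to the same hub. On the remaining $r$ nodes, take the circulant graph with offsets $\pm1,\ldots,\pm d/2$, delete $d/2-k$ disjoint edges, and join their ends to $c$.

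The resulting graph $S$ is connected and $d$-regular, and each arm closes an odd cycle through $c$. By regularity, $\bfo/q$ is a convex combination of all the generators of $\cX(S)$ with positive weights. So the $\{0,1\}$-valued graphon with equal steps and skeleton graph $S$ belongs to $\cR(q,d)$.

In each arm, choose an index $j\in\{0,\ldots,\ell\}$ and take the nodes of
$$X_1\cup\cdots\cup X_j\cup\bar X_{j+1}\cup\cdots\cup\bar X_\ell.$$
The union $I$ over the arms is independent. Its neighbors are the other nodes of the arms and the hub, so $\nu(I)=1$. An arm contributes $2R_j-R_\ell$ to $\langle f^I,g\rangle$, where $R_j:=\sum_{t\le j}(g(X_t)-g(\bar X_t))$ has steps of variance $2d$. The hub contributes $-g_c$. Optimizing $j$ in each arm and using Lemma~\ref{lem:walk}, we obtain
\begin{equation}\label{eq:arms}
\bE\Gamma\ge2k\,h_\ell\sqrt{\frac d{\pi q}}.
\end{equation}
\end{example}

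\head{Two analytic bounds:}
The first bound below is spectral. The second uses a version for trees of the two-sided truncation that underlies the truncated variation of a path~\cite{LM}.

\begin{lemma}\label{lem:two}
For $m=1,2$, uniformly in $d$ and $W\in\cR(q,d)$,
$$\bE\Gamma_{\ge m}\le\frac1m\sqrt{\frac q{\pi d}}+o(1)\qquad\text{and}\qquad\bE\Gamma_{\ge m}\le\sqrt{\frac{2(d+1)}m}.$$
\end{lemma}

\begin{proof}
Let $f=f^I$ and $\nu=\nu(I)\ge m$. Let $Q$ be the adjacency matrix of $S$ divided by $d$. By~\eqref{eq:edge}, $(\Id+Q)f\le0$, so
\begin{equation}\label{eq:defect}
\frac1d\sum_i\sum_{j\in N(i)}|f_i+f_j|=\|(\Id+Q)f\|_1=2\nu.
\end{equation}

\step{First bound.} Let $B:=\frac12(Q^2-Q)$. Since $\Id-B=\frac12(2\,\Id-Q)(\Id+Q)$, we have $\|(\Id-B)f\|_1\le3\nu$. Thus,
$$\langle f,g\rangle/\nu\le\|Bg\|_1/m+3\|g\|_\infty.$$
For $\lambda\in[-1,1]$, we have $\frac14\lambda^2(1-\lambda)^2\le\frac12\lambda^2(1-\lambda)$. As $\tr Q^2=q/d$ and $\tr Q^3\ge0$, this gives $\tr B^2\le q/(2d)$. Hence,
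$$\bE\|Bg\|_1\le\sqrt{(2q/\pi)\tr B^2}\le q/\sqrt{\pi d}.$$
Dividing by $\sqrt q$ yields the first bound.

\step{Second bound.} Fix a rooted spanning tree of $S$ and a number $\lambda>0$. Working from the leaves to the root, define
$$Z_i:=g_i-\sum_{j\text{ child of }i}J_j,\qquad J_i:=\max\{-\lambda,\min\{\lambda,Z_i\}\},\qquad r_i:=Z_i-J_i.$$
Each $J_j$ is an odd function of the entries of $g$ in the subtree rooted at $j$. So the terms defining $Z_i$ are independent and centered, and $\bE Z_i^2=1+\sum_{j\text{ child of }i}\bE J_j^2$. On the other hand, $Z_i^2\ge J_i^2+2\lambda|r_i|$. Summing over $i$ gives $\bE\|r\|_1\le q/(2\lambda)$. Next, by~\eqref{eq:defect},
$$\langle f,g\rangle=\langle f,r\rangle+f_{\rm root}J_{\rm root}+\sum_{i\ne{\rm root}}J_i\,(f_i+f_{{\rm parent}(i)})\le\|r\|_1+\lambda(1+d\nu).$$
Therefore, $\sqrt q\,\bE\Gamma_{\ge m}\le q/(2\lambda m)+\lambda(d+1)$. We conclude by minimizing over $\lambda$.
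\end{proof}

\head{The sets with $\nu(I)=1$:}
For a node $c$, let $\cF_c$ be the family of vectors $f^I$ with $\nu(I)=1$ and $c\in N(I)$. A {\em piece} is a pair of disjoint sets $X,\bar X\subseteq U\setminus\{c\}$ of equal size, called its {\em sides}, such that every $f\in\cF_c$ takes a constant value $f_X$ on $X$ and the value $-f_X$ on $\bar X$. A {\em chain} is a possibly empty sequence of pieces $(X_t,\bar X_t)$ with
$$f_{X_1}\ge f_{X_2}\ge\cdots\quad\text{for all }f\in\cF_c.$$
The next lemma shows that $\cF_c$ always has the form seen in Example~\ref{ex:arms}. The use of tight edges follows the ideas of Dulmage and Mendelsohn~\cite{DM} and of Picard and Queyranne~\cite{PQ}.

\begin{lemma}\label{lem:chains}
Let $d\ge6$ and $\cF_c\ne\emptyset$. There is a family of disjoint pieces such that every $f\in\cF_c$ vanishes outside $c$ and these pieces. The family can be partitioned into $\lceil d/2\rceil$ chains whose sides have at least $d-1$ nodes, and two chains whose sides are single nodes.
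\end{lemma}

\begin{proof}
{\em Construction of the pieces.} Call an edge $(i,j)$ {\em tight} if it is not incident to $c$ and $f_i+f_j=0$ for all $f\in\cF_c$. Call all other edges {\em loose}. Since $\nu(I)\ge1$ for all $I$, the vector $\bfo-e_c$ satisfies item (a) of Lemma~\ref{lem:hall}. Write $\bfo-e_c=A\bfo$ as in item (c). For $f\in\cF_c$,
$$\sum_{i,j}a_{ij}(f_i+f_j)=2\langle f,\bfo-e_c\rangle=0.$$
By~\eqref{eq:edge}, and since row $c$ of $A$ is zero, $A$ is supported on tight edges.

Consider the components of the graph of tight edges on $U\setminus\{c\}$. Every $f\in\cF_c$ vanishes on a component that has an odd cycle. Any other component is bipartite, and its sides satisfy $|X|=\sum_{i\in X,\,j\in\bar X}a_{ij}=|\bar X|$. These bipartite components are our pieces.

\step{Construction of trails.} Introduce a new node $o$, with $f_o:=0$. Merge all the nonbipartite components into $o$, and replace each loose self-loop by an edge from its node to $o$. No loose edge joins $o$ to itself. Inequality~\eqref{eq:edge} still holds, and on each loose edge not incident to $c$, it is strict for some $f\in\cF_c$.

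By regularity, the two sides of a piece carry equally many ends of loose edges. In each piece, fix a bijection between these two sets of ends. This splits the loose edges into {\em trails}: a trail that enters a piece at an end in one side leaves from the corresponding end in the other side. A trail stops when it reaches $c$ or $o$.

Suppose that a trail enters the sides $X_1,X_2,\ldots$ in this order. Its edge from $\bar X_t$ to $X_{t+1}$ gives
\begin{equation}\label{eq:mono}
f_{X_t}\ge f_{X_{t+1}}\text{ for all }f\in\cF_c,\text{ with strict inequality for some }f\in\cF_c.
\end{equation}
Hence, no side is entered twice, and every trail has both of its ends in $\{c,o\}$. A trail from $o$ to $o$ would give $0\ge f_{X_1}\ge\cdots\ge f_{X_\ell}\ge0$ for all $f\in\cF_c$, which is impossible because its first edge is loose. So every trail has an end at $c$.

Join the trails between $c$ and $o$ in pairs at $o$, with at most one left over. Property~\eqref{eq:mono} is preserved, since $f_{X_t}\ge0\ge f_{X_{t+1}}$ at a junction and the two edges there are loose. As $c$ has degree $d$, we now have $k:=\lceil d/2\rceil$ trails. Each of them passes through any given piece at most twice, entering once by each side.

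\step{Sizes of the pieces.} Since $S$ is connected, every piece lies on a trail. If its sides have $a$ nodes, then each side carries at least $a(d-a)$ loose ends, so $a(d-a)\le2k\le d+1$. For $d\ge6$, this forces $a=1$ or $a\ge d-1$. A piece with $a=1$ is passed at least $d-1>2(k-2)$ times, so it lies on the first or the second trail.

Assign each piece with $a\ge d-1$ to one passage of one trail. By~\eqref{eq:mono}, this gives $k$ chains. Assigning the pieces with $a=1$ to passages of the first two trails gives two more.
\end{proof}

\begin{proposition}\label{prop:one}
Uniformly in $d\ge6$ and $W\in\cR(q,d)$,
$$\bE\Gamma_{=1}\le\min\left\{2\sqrt{\frac{d+1}\pi},\ \sqrt\kappa\,\Bigl(\frac{d+1}{d-1}\Bigr)^{1/4}q^{1/4}\right\}+O\bigl(\sqrt{\log q}\bigr).$$
\end{proposition}

\begin{proof}
Fix $c$ with $\cF_c\ne\emptyset$, and take the chains of Lemma~\ref{lem:chains}. For $f\in\cF_c$, the number $\langle f,g\rangle+g_c$ is the sum over the pieces of $f_X\,(g(X)-g(\bar X))$.

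Consider a chain of $\ell$ pieces that has $z$ nodes in total and at least $b$ nodes in each piece. Let $R_j:=\sum_{t\le j}(g(X_t)-g(\bar X_t))$. A nonincreasing sequence in $[-1,1]$ is a convex combination of sequences of the form $(1,\ldots,1,-1,\ldots,-1)$. Hence, the chain contributes at most $\max_{0\le j\le\ell}(2R_j-R_\ell)$. By Lemma~\ref{lem:walk}, applied to $R_j/\sqrt b$ with $m=z/b$, the expectation of this maximum is at most
$$\min\Bigl\{\sqrt{8z/\pi},\ \frac{h_2}{\sqrt\pi}\,(2b)^{-1/4}z^{3/4}\Bigr\}.$$
The two chains with $b=2$ thus contribute $O(\sqrt q)$. For the other $k\le(d+1)/2$ chains, we take $b=2(d-1)$. They have at most $q$ nodes altogether, so by concavity their total expected contribution is at most
$$\min\Bigl\{\sqrt{8kq/\pi},\ \frac{h_2}{\sqrt\pi}\Bigl(\frac k{4(d-1)}\Bigr)^{1/4}q^{3/4}\Bigr\}.$$
Dividing by $\sqrt q$ and using $\sqrt\kappa=8^{-1/4}h_2/\sqrt\pi$ gives the minimum in the statement. Every $f^I$ with $\nu(I)=1$ belongs to some $\cF_c$. By~\eqref{eq:max}, taking the maximum over $c$ adds $O(\sqrt{\log q})$.
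\end{proof}

\subsection{Proof of the Main Theorem}

\step{Item 1.} Formula~\eqref{eq:profile} follows from Propositions~\ref{prop:gauss} and~\ref{prop:general} together with~\eqref{eq:friend}. It also holds for $\cE(q)$, because this class is contained in $\cW(q,1/q)$ and contains Example~\ref{ex:friend} with $\gamma=1/q$.

\step{Item 2.} By Proposition~\ref{prop:gauss}, it suffices to show that the supremum of $\bE\Gamma$ over $\cR(q)$ is $(\sqrt\kappa+o(1))q^{1/4}$.

For the lower bound, let $d$ be the largest even integer with $2d^2\le q$. Use Example~\ref{ex:arms} with $k=d/2-1$ and $\ell=2$, so that $r\ge4d-1$. By~\eqref{eq:arms},
$$\bE\Gamma\ge(1-o(1))\frac{h_2\,(q/2)^{3/4}}{\sqrt{\pi q}}=(\sqrt\kappa-o(1))\,q^{1/4}.$$

For the upper bound, first let $d\le q^{1/3}$. Then $\bE\Gamma\le\sqrt{2(d+1)}=o(q^{1/4})$ by Lemma~\ref{lem:two}. Now let $d>q^{1/3}$. Proposition~\ref{prop:one} gives $\bE\Gamma_{=1}\le(\sqrt\kappa+o(1))q^{1/4}$. Multiplying the two bounds of Lemma~\ref{lem:two} for $m=2$, and using $d\le q$, we obtain
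$$(\bE\Gamma_{\ge2})^2\le\Bigl(\frac1{2\sqrt\pi}+o(1)\Bigr)\sqrt q.$$
Since $1/(2\sqrt\pi)<0.29<\kappa$, the claim follows from~\eqref{eq:split}.

\step{Item 3.} Let $\log q\ll d\ll\sqrt q$. By Proposition~\ref{prop:one}, $\bE\Gamma_{=1}\le(2+o(1))\sqrt{d/\pi}$. By Lemma~\ref{lem:two}, $\bE\Gamma_{\ge2}\le\sqrt{d+1}$. As $2/\sqrt\pi>1$, \eqref{eq:split} gives $\bE\Gamma\le(2+o(1))\sqrt{d/\pi}$. In Example~\ref{ex:arms}, take $k=d/2-1$ and $\ell=\lfloor(q-d-2)/(2dk)\rfloor$. Then $\ell=(1+o(1))q/d^2\to\infty$ and $h_\ell=(2+o(1))\sqrt q/d$, so~\eqref{eq:arms} matches the upper bound.

Let $\sqrt q\le d\ll q$. By Lemma~\ref{lem:two}, $\bE\Gamma\le\sqrt{q/(\pi d)}+o(1)$. In Example~\ref{ex:arms}, take $\ell=1$ and $k=\lfloor(q-d-2)/(2d)\rfloor<d/2$. Then $k=(1+o(1))q/(2d)$, and~\eqref{eq:arms} again matches the upper bound. In both cases, Proposition~\ref{prop:gauss} gives the stated sample size. \qed

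\begin{remark}
The lower bound $q^{-1/2}$ on the nonzero values of $W$ was used only to apply Lemma~\ref{lem:transfer}. It can therefore be replaced by $128\log n/(\gamma n)$. For equal steps and $n$ of order $q^3$, this is of order $q^{-2}\log q$.
\end{remark}

\section{Conclusions}

Conditions~A and~B guarantee a Hamiltonian decomposition in the limit, but with $q$ equal steps and nonzero values at least $q^{-1/2}$, the limit sets in only at about $q^3/\pi$ nodes in the worst case. For regular skeleton graphs, the corresponding number is $\kappa q^{5/2}$. In both extremal examples, a single type has to absorb the sampling imbalances of many bipartite parts at once. We have not determined the sample size of $\cR(q,d)$ for every degree. In particular, the exact constants remain open for $d=O(\log q)$ and for general $d=c\sqrt q$ with $0<c<1$.

\begin{thebibliography}{99}\small
\bibitem{BCB} M.-A. Belabbas, X. Chen, and T. Ba\c sar, ``On the $H$-property for step-graphons and edge polytopes,'' {\em IEEE Control Systems Letters}, vol.~6, pp.~1766--1771, 2021.
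\bibitem{BC} M.-A. Belabbas and X. Chen, ``Geometric characterization of the $H$-property for step-graphons,'' {\em IEEE Transactions on Automatic Control}, vol.~69, no.~6, pp.~3849--3864; arXiv:2206.00232.
\bibitem{OH} H. Ohsugi and T. Hibi, ``Normal polytopes arising from finite graphs,'' {\em Journal of Algebra}, vol.~207, pp.~409--426, 1998.
\bibitem{GC} W. Gao and X. Chen, ``On the $H$-property for step-graphons: The residual case,'' arXiv:2502.14853, 2025.
\bibitem{Chen} X. Chen, ``Hamiltonicity of step-graphons,'' arXiv:2510.02074, 2025.
\bibitem{Bel} M.-A. Belabbas, ``Structural stability of systems and cycle covers in random graphs,'' arXiv:2610.01607, 2026.
\bibitem{GHP} F. Garbe, J. Hladk\'y, and S. Piga, ``Hamiltonicity of inhomogeneous random graphs,'' arXiv:2604.00899, 2026.
\bibitem{GHC} W. Gao, H. Hu, and X. Chen, ``Convergence rate of $H$-property for step-graphons,'' arXiv:2604.05138, 2026.
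\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, {\em Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Gold} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' {\em Annals of Probability}, vol.~38, 2010.
\bibitem{GKK} A. Goel, M. Kapralov, and S. Khanna, ``Perfect matchings via uniform sampling in regular bipartite graphs,'' arXiv:0811.2457, 2008.
\bibitem{GLS} R. Glebov, Z. Luria, and M. Simkin, ``Perfect matchings in random subgraphs of regular bipartite graphs,'' arXiv:1805.06944, 2018.
\bibitem{LM} R. \L ochowski and P. Mi\l o\'s, ``On truncated variation, upward truncated variation and downward truncated variation for diffusions,'' {\em Stochastic Processes and their Applications}, vol.~123, 2013.
\bibitem{DM} A. L. Dulmage and N. S. Mendelsohn, ``Coverings of bipartite graphs,'' {\em Canadian Journal of Mathematics}, vol.~10, 1958.
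\bibitem{PQ} J.-C. Picard and M. Queyranne, ``On the structure of all minimum cuts in a network and applications,'' {\em Mathematical Programming Study}, vol.~13, 1980.
\bibitem{Kac} M. Kac, ``Toeplitz matrices, translation kernels and a related problem in probability theory,'' {\em Duke Mathematical Journal}, vol.~21, 1954.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Let $y:=nx(G_n)$. Given a Hamiltonian decomposition, count its edges from $V_i$ to $V_j$ and symmetrize the resulting matrix. This verifies item (c) of Lemma~\ref{lem:hall} for $y$, and proves the first inequality.

For the second, note that $\gamma\le2/q$ by Lemma~\ref{lem:depth}, so the hypothesis implies $q\le n$. By Chernoff's bound, $\bP(n_j<nx_j^*/2)\le e^{-\gamma n/16}\le n^{-8}$. Hence, with probability at least $1-1/n$, we have $pn_j\ge32\log n$ for all $j$. We condition on types for which this holds and $x(G_n)\in\cX(S)$. Consider the following property:

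\begin{quote}
$(\ast)$ Let $B\subseteq V_j$ with $t:=n_j-|B|<n_j/2$. Let $Z$ be a set of $\max\{t,1\}$ nodes whose types are adjacent to $j$ in $S$. Then $G_n$ has an edge between $Z$ and $B$.
\end{quote}

Fix $j$ and $t$, and let $z:=\max\{t,1\}$. There are at most $n^{2z}$ choices of $(B,Z)$. Each gives at least $z(|B|-1)/2\ge zn_j/8$ distinct potential edges, and these are all absent with probability at most $n^{-4z}$. Summing over $t$ and $j$, we see that $(\ast)$ fails with probability at most $3q/n^2\le3/n$.

Assume $(\ast)$. Among the pairs $X,Y$ of node sets of $G_n$, possibly overlapping, with no edge between $X$ and $Y$, choose one that maximizes $|X|+|Y|$. By Hall's theorem, it suffices to show that $|X|+|Y|\le n$. Indeed, there is then a permutation that maps each node to a neighbor, and its cycles form a Hamiltonian decomposition.

Let $X_0:=\{i:X\cap V_i\ne\emptyset\}$ and $X_+:=\{i:|X\cap V_i|>n_i/2\}$, and define $Y_0$ and $Y_+$ likewise. Take $j\in Y_+$, and let $Z$ be the set of nodes of $X$ whose types are adjacent to $j$. If $Z\ne\emptyset$, then $(\ast)$ gives $|Z|<|V_j\setminus Y|$, and the pair $(X\setminus Z,\,Y\cup V_j)$ contradicts maximality. Thus, $S$ has no edge between $X_0$ and $Y_+$. By symmetry, it has none between $X_+$ and $Y_0$. Item (b) of Lemma~\ref{lem:hall} now gives
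$$2|X|+2|Y|\le\bigl(y(X_0)+y(Y_+)\bigr)+\bigl(y(X_+)+y(Y_0)\bigr)\le2n.$$
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

\step{1. The matrix $Q$ is close to a matching.} By~\eqref{eq:EL} and the hypothesis,
$$q-2\tr Q+\tr Q^2=4\tr K^2=2q-o(q).$$
Since $\tr Q\ge0$ and $\tr Q^2\le q$, we get $\tr Q=o(q)$ and $\tr Q^2=q-o(q)$. Let $T:=D^{-2}A$, which is stochastic. Then $Q_{ij}^2=T_{ij}T_{ji}\le1$ and
$$\sum_{i,j}T_{ij}(1-T_{ji})=q-\tr Q^2=o(q).$$
Call two distinct nodes $i,j$ {\em partners} if $T_{ij}>1/2$ and $T_{ji}>1/2$. Each node has at most one partner. Distinct nodes that are not partners satisfy
$$Q_{ij}^2\le T_{ij}(1-T_{ji})+T_{ji}(1-T_{ij}),$$
and also $\sum_iQ_{ii}^2\le\tr Q$. So the at most $q$ ordered pairs of partners contribute $q-o(q)$ to $\sum_{i,j}Q_{ij}^2$, and all other pairs contribute $o(q)$.

It follows that all but $o(q)$ nodes have a partner. Let $Q'$ be the adjacency matrix of the partner relation, and let $K':=\frac12(\Id-Q')$. Using $(1-Q_{ij})^2\le1-Q_{ij}^2$ for partners, we obtain $\|K-K'\|_{\rm F}=o(\sqrt q)$ in the Frobenius norm.

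A row of $K'$ has norm $1/\sqrt2$ if its node has a partner, and norm $1/2$ otherwise. Hence, $\|\rho-\bfo/\sqrt2\|_2=o(\sqrt q)$. By hypothesis, $\langle\xi,\rho\rangle=(1-o(1))\sqrt{q/2}$. Thus, the unit vectors $\xi$ and $\bfo/\sqrt q$ have inner product $1-o(1)$, and $\|\xi-\bfo/\sqrt q\|_2=o(1)$.

\step{2. Comparison with an independent sum.} Let $L':=q^{-1/2}\|K'g\|_1$. Then $\sqrt q\,L'$ is the sum of $|g_i-g_j|$ over the unordered pairs of partners and of $|g_i|/2$ over the $o(q)$ other nodes. By the central limit theorem, $L'-\bE L'$ converges in distribution to $\mathcal N(0,\tau^2)$. It remains to show that $\operatorname{Var}(L-L')\to0$.

Let $\varepsilon$ and $\varepsilon'$ be the sign vectors of $Kg$ and $K'g$. Almost everywhere,
$$\nabla(L-L')=K(D-q^{-1/2}\Id)\varepsilon+q^{-1/2}K(\varepsilon-\varepsilon')+q^{-1/2}(K-K')\varepsilon'.$$
The first term has norm at most $\|\xi-\bfo/\sqrt q\|_2=o(1)$.

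For the second term, let $K_i$ and $K'_i$ be the $i$th rows. We claim that
$$\bP(\varepsilon_i\ne\varepsilon_i')\le\|K_i-K_i'\|_2/\|K_i'\|_2\le2\|K_i-K_i'\|_2.$$
This is trivial if the ratio is at least $1$. Otherwise, the angle $\theta$ between the two rows is acute, the ratio is at least $\sin\theta$, and the probability equals $\theta/\pi\le\sin\theta$. Summing over $i$ gives $\bE\|\varepsilon-\varepsilon'\|_2^2\le8\sqrt q\,\|K-K'\|_{\rm F}=o(q)$.

For the third term, the matrix $\bE[\varepsilon'\varepsilon'^\top]=\Id-Q'$ has operator norm at most $2$. So $\bE\|(K-K')\varepsilon'\|_2^2\le2\|K-K'\|_{\rm F}^2=o(q)$.

Hence, $\bE\|\nabla(L-L')\|_2^2\to0$, and~\eqref{eq:poincare} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

For independent, identically distributed, integrable steps, Kac's formula~\cite{Kac} states that $\bE\max_{0\le j\le\ell}R_j=\sum_{j=1}^\ell\bE R_j^+/j$. With unit variances, this gives $h=h_\ell$. In general, the walk can be embedded in a Brownian motion on $[0,m]$, whose expected maximum is $\sqrt{2m/\pi}$. This gives $h\le2\sqrt m$.

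For the remaining bound, write the $t$th step as $g_t+(\sqrt{m_t}-1)g_t$, and bound the second summand by its positive part. We obtain $h\le h_\ell+\sum_t(\sqrt{m_t}-1)$. The inequalities $\sqrt x\le\frac x2+\frac12$ and $\sqrt x\le\frac{3x}8+\frac23$ then give
\begin{equation}\label{eq:lines}
h\le\frac m2+\Bigl(h_\ell-\frac\ell2\Bigr)\qquad\text{and}\qquad h\le\frac{3m}8+\Bigl(h_\ell-\frac\ell3\Bigr).
\end{equation}
The first bracket is maximal at $\ell=4$, where it is less than $0.79$. The second is maximal at $\ell=9$, where it is less than $1.71$.

Let $\omega(m):=h_2(m/2)^{3/4}$. Then $\omega(m)\ge m^{3/4}$, and
$$\omega(2)=h_2,\qquad\omega(3)>2.31,\qquad\omega(8)>4.82,\qquad\omega(16)>8.$$
Since $\omega$ is concave, it dominates an affine function on an interval as soon as it does so at the endpoints. As $\ell\le m$, the following cases are exhaustive:
\begin{enumerate}
\item If $\ell=1$, then $h=\sqrt m\le m^{3/4}\le\omega(m)$.
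\item If $\ell=2$ and $2\le m\le3$, then~\eqref{eq:lines} gives $h\le m/2+h_2-1\le\omega(m)$.
\item If $3\le m\le8$, then~\eqref{eq:lines} gives $h\le m/2+0.79\le\omega(m)$.
\item If $8\le m\le16$, then~\eqref{eq:lines} gives $h\le3m/8+1.71\le\omega(m)$.
\item If $m\ge16$, then $h\le2\sqrt m\le m^{3/4}\le\omega(m)$.
\end{enumerate}
This completes the proof. \qed

\end{document}
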